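\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tlev}{\overline{\mathrm{lev}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Square-Root Regret for Latent Bandits with Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-user bandits with $N$ users, $M$ arms and $T$ rounds. Pal et al.\ obtained regret $\Ot(\sqrt{(M+N)T})$ when the users form a constant number of latent clusters and the reward matrix satisfies several spectral conditions. For $r$ clusters, Lu and Zhang recently reached the optimal rate $\Ot(\sqrt{r(M+N)T})$ without those conditions. We remove the cluster structure itself. Our algorithm ANCHOR (Arm elimiNation by Completion witH Occam's Razor) has regret $\Ot(r\sqrt{NT}+r^{3/2}\sqrt{MT})$ for \emph{every} bounded reward matrix of rank $r$ and every user distribution. This is optimal up to logarithms for each fixed $r\ge2$, and it answers the open question of whether low-rank contextual bandits admit regret $\Ot(\mathrm{poly}(r)\sqrt{(M+N)T})$. We also prove a lower bound of $\widetilde\Omega(r^{3/4}\sqrt{(M+N)T})$ in a range of parameters, so rank $r$ is strictly harder than $r$ clusters. The upper bound is statistical: ANCHOR uses exhaustive search and does not run in polynomial time.
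\end{abstract}

\section{INTRODUCTION}

A recommendation platform sees each user far too rarely to try every item on them. It can do well only by transferring what it learns from some users to others. The usual justification for such transfer is that the $N\times M$ matrix of mean rewards has a hidden structure described by a small number $r$.

The simplest such structure is a partition of the users into $r$ clusters with identical reward vectors \cite{MM14}. For $r=O(1)$, Pal et al.\ \cite[Theorem 1]{Pal23} proved regret $\Ot(\sqrt{(M+N)T})$. They assume balanced clusters, incoherence, a bounded condition number and a subset strong convexity condition. Lee et al.\ \cite{Lee23} dropped these assumptions and obtained $\Ot(\sqrt{r^3(M+N)T})$. Lu and Zhang \cite{LZ26} then settled the cluster model with the rate $\Ot(\sqrt{r(M+N)T})$.

Much less is known when each user may be a mixture of $r$ types, so that the reward matrix merely has rank $r$. Jain and Pal \cite{JP22} obtained square-root regret for rank one, and Pal et al.\ list general rank as open. For general rank, Lee et al.\ proved $\Ot((M+N)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$. Jedra et al.\ \cite{Jed24} proved $\Ot(r^{5/4}(M+N)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices, and they state the attainability of $\Ot(\sqrt{\mathrm{poly}(r)(M+N)T})$ as an open question.

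Two easier problems explain this target. With known arm features, each user faces an $r$-dimensional linear bandit, and the total regret is $\Ot(\sqrt{rNT})$. With known user features, the problem is a linear contextual bandit of dimension $rM$, with regret $\Ot(\sqrt{rMT})$. The question is whether knowing neither costs more than a power of $r$.

We show that it does not. ANCHOR has regret
\[
\Ot\big(r\sqrt{NT}+r^{3/2}\sqrt{MT}\big)
\]
for every bounded matrix of rank $r$ (Theorem~\ref{thm:main}). The obstacle is that, after poor arms are eliminated, the surviving user--arm pairs no longer form a few sub-matrices. We overcome it with an entrywise completion procedure that works on an \emph{arbitrary} set of entries and never samples outside it. It has two ingredients: (a) \textbf{(compression)} once a few anchor columns are measured, a very short description determines predictions for most entries, and (b) \textbf{(validation)} because the description is short, it can be selected from a small sample of prediction errors.

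On clustered matrices our dependence on $r$ is worse than that of \cite{LZ26}. Some loss is unavoidable for general matrices: we construct rank-$r$ instances that force regret $\widetilde\Omega(r^{3/4}\sqrt{(M+N)T})$ (Theorem~\ref{thm:lower}). Finally, ANCHOR needs no modification when the matrix is only close to rank $r$ (Theorem~\ref{thm:relaxed}).

\subsection{Other Related Work}

\noindent\textbf{Elimination for multi-user bandits.} Alternating matrix completion with arm elimination is the scheme of \cite{JP22,Pal23}. We take two further ideas from \cite{Lee23,LZ26}: grouping users by arrival frequency, and serving a small set of users at a coarser accuracy.

\noindent\textbf{Matrix completion without incoherence.} Adaptive selection of columns goes back at least to Krishnamurthy and Singh \cite{KS13}, who assume incoherence on one side. Kelner et al.\ \cite{Kel23} recover most rows and columns without incoherence from samples of the whole matrix. Hazan et al.\ \cite{Haz22} allow an arbitrary sampling support and may abstain, and they control the average error. We need an arbitrary support together with a bound on the \emph{largest} error in almost every row.

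\noindent\textbf{Tools from other areas.} We use Occam's razor \cite{BEHW87}, barycentric spanners \cite{AK08} and volumetric spanners \cite{HKM14,BMV23}. Inferring a constant fraction of the answers by exchangeability, and recursing on the rest, follows Kane et al.\ \cite{KLMZ17}. Trapping a sparse set inside a larger set that has a short description is the idea of graph containers \cite{KW82}. Our lower bound compares a random Gram matrix with a matrix of independent Gaussians. Such comparisons were made for non-adaptive observations in \cite{BDER16,BBH21}.

\section{PROBLEM FORMULATION}

\noindent\textbf{Notations:} Let $[n]=\{1,\dots,n\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $(\cdot)^+$ is the pseudo-inverse. An \emph{entry} is a user--arm pair. Logarithms are natural unless a base is shown. The notation $\Ot(\cdot)$ hides absolute constants and fixed powers of logarithms of $M$, $N$, the horizon and, where they occur, $1/\epsilon$ and $1/\delta$.

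In round $t\in[T]$, a user $u_t$ is drawn independently from an unknown distribution $p$ on $[N]$. The learner sees $u_t$, pulls $a_t\in[M]$ and receives a reward with mean $P_{u_ta_t}$, where $P\in[-1,1]^{N\times M}$. Each entry has a fixed reward distribution with $1$-sub-Gaussian noise, and every pull is an independent draw from it. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\Big(\max_a P_{u_ta}-P_{u_ta_t}\Big).
\]
The learner knows $M$, $N$, $T$ and an integer $1\le r\le M$. We consider two structures.

\noindent\textbf{Low Rank ($\mathsf{LR}$).} The rank of $P$ is at most $r$.

\noindent\textbf{Relaxed Low Rank ($\mathsf{RLR}$).} There is $P^\circ\in[-1,1]^{N\times M}$ of rank at most $r$ with $\|P-P^\circ\|_\infty\le\zeta$. The learner does not know $\zeta$. The case $\zeta=0$ is $\mathsf{LR}$.

\begin{rmk}
For a general noise level $\sigma$ and reward range, rescaling multiplies our $\mathsf{LR}$ bound by a known upper bound on $\max(\sigma,\|P\|_\infty)$. The bound in \cite{Pal23} is stated with the factor $\sigma$ alone. Our comparisons treat both quantities as constants.
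\end{rmk}

We first work in the \emph{sweep model} of \cite{JP22}. There are $S$ sweeps, every user pulls one arm in each sweep, and regret is summed over all $NS$ pulls.

\section{PRELIMINARIES}\label{sec:prelim}

In place of incoherence we use the following quantity, which measures how much noise is amplified when one vector is predicted from others.

\begin{defn}
For a finite family $F=(y_i)$ in $\bb R^r$, the leverage of $y\in\bb R^r$ is
\[
\lev(y\mid F)=\min\Big\{\|\alpha\|_2^2:\ y=\sum_i\alpha_iy_i\Big\},
\]
with value $\infty$ if $y$ is outside the span of $F$. We write $\tlev=\min(1,\lev)$.
\end{defn}

Enlarging $F$ cannot increase leverage, and $\sqrt{\lev(\cdot\mid F)}$ is a norm on the span of $F$.

\begin{lemma}\label{lem:loo}
If $y_0,\dots,y_s$ are i.i.d.\ in $\bb R^r$, then $\E\,\tlev(y_0\mid y_1,\dots,y_s)\le 2r/(s+1)$.
\end{lemma}

The next lemma lets us discard a small set of users that contains every user for whom a column is hard to predict, without knowing the feature vector of that column.

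\begin{lemma}\label{lem:union}
Let $(F_v)_{v\in U}$ be finitely many finite families in $\bb R^r$, let $\Phi(y)=\sum_{v\in U}\tlev(y\mid F_v)$, and let $\tau\ge0$. At most $2r\tau$ indices $v$ admit a vector $y$ with $\Phi(y)\le\tau$ and $\lev(y\mid F_v)>1$.
\end{lemma}

For a positive integer $K$, let $\ca Q_K=(K^{-1}\bb Z\cap[-1,1])^r$, so that $\log|\ca Q_K|=r\log(2K+1)$.

\begin{lemma}\label{lem:grid}
Under $\mathsf{RLR}$, there are $x_u,y_a\in\ca Q_K$ with $|P_{ua}-\ip{x_u}{y_a}|\le\zeta+r/K$ for all $u,a$.
\end{lemma}

\section{ANCHOR ALGORITHM FOR $\mathsf{LR}$}

\subsection{Algorithm and Proof Overview}\label{sec:overview}

ANCHOR (Algorithm~\ref{alg:main}) keeps a list $\ca A_u$ of active arms for every user. Phase $\ell$ estimates all listed entries to accuracy $\epsilon_\ell$, except that it may fail on $\kappa_\ell$ users. Lists only shrink, so a user who first fails in phase $\ell$ loses $O(\epsilon_\ell)$ per sweep from then on. We can therefore let $\kappa_\ell$ grow like $1/\epsilon_\ell$.

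\begin{algorithm}[ht]
\caption{ANCHOR, for $S$ sweeps}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $R=\sqrt{(r^2N+r^3M)NS}$, and $\ca A_u=[M]$ for all $u$.
\FOR{$\ell=1,2,\dots$ as long as $\epsilon_\ell:=2^{-\ell}\ge R/(NS)$}
\STATE Set $\kappa_\ell=R/(\epsilon_\ell S)$ and $\widetilde P=\textsc{Complete}(\ca A,\epsilon_\ell,\kappa_\ell,1/(NS))$.
\STATE For every $u$, set $\ca A_u\leftarrow\{a\in\ca A_u:\widetilde P_{ua}\ge\max_{a'\in\ca A_u}\widetilde P_{ua'}-2\epsilon_\ell\}$.
\ENDFOR
\STATE In the remaining sweeps, each user $u$ pulls any arm in $\ca A_u$.
\end{algorithmic}
\end{algorithm}

\textsc{Complete} (Algorithm~\ref{alg:complete}) repeatedly calls \textsc{Halve}. The input of \textsc{Halve} is a set $\ca G$ of entries belonging to $n$ users, each of whom has more than $D/2$ and at most $D$ of them. It returns estimates $g$ and a small set $\ca B\subseteq\ca G$ that should contain almost all the errors of $g$.

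\begin{algorithm}[ht]
\caption{\textsc{Complete}$(\ca A,\epsilon,\kappa,\delta)$}\label{alg:complete}
\begin{algorithmic}[1]
\STATE Set $W=(1+\log_2M)(2+\log_2N)$, $\kappa'=\kappa/W$, $\delta'=\delta/W$, $D=M$. All listed entries are \emph{pending}. An entry stops being pending when $\widetilde P$ is assigned there.
\WHILE{$D>\max(1,M/\kappa')$}
\WHILE{more than $\kappa'$ users have more than $D/2$ pending entries}
\STATE Let $\ca G$ be the pending entries of these users and $(g,\ca B)=\textsc{Halve}(\ca G,D,\epsilon,\kappa',\delta')$.
\STATE Assign $\widetilde P=g$ on $\ca G\setminus\ca B$.
\ENDWHILE
\STATE Abandon the users who still have more than $D/2$ pending entries, assigning $\widetilde P=0$ on those entries. Set $D\leftarrow D/2$.
\ENDWHILE
\STATE Assign to each pending entry the average of $\lceil2\epsilon^{-2}\log(2MN/\delta')\rceil$ pulls. Return $\widetilde P$.
\end{algorithmic}
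\end{algorithm}

The idea behind \textsc{Halve} is as follows; in this paragraph we ignore powers of $r$ and logarithms. A low-rank fit $g$ to $n+M$ sampled entries is accurate on most of $\ca G$. It may nevertheless be wrong on the best arm of every user. If $g$ has $\kappa$ errors, then sampling $M/\kappa$ entries per user reveals only about $M/D$ of them. That is far too few to fit $n+M$ parameters again. We instead use $M/D$ columns as \emph{anchors}, half of them chosen where errors were seen. A typical user has few anchors on its list and can measure them all. If the feature vectors of the anchors were known, two linear regressions would predict most entries of $\ca G$, including most errors of $g$. These feature vectors comprise only about $M/D$ numbers, so $M/D$ observed errors suffice to select a good guess for them.

\noindent\textbf{Parameters of \textsc{Halve}.} On input $(\ca G,D,\epsilon,\kappa,\delta)$, set
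\begin{gather*}
L=\Big\lceil\log\frac{1000MN}{\delta}\Big\rceil,\qquad \beta=\frac1{400L},\qquad \Delta=\frac\epsilon7,\qquad q=\Big\lceil\frac{72L^2}{\Delta^2}\Big\rceil,\qquad \tau=\frac{\beta nD}{4rM},\\
s=\Big\lceil\frac{8r^2M}{\beta^2D}\Big\rceil,\qquad k=\frac{36r^2}{\beta^3},\qquad K=\Big\lceil\frac{12r\sqrt{kL}}{\Delta}\Big\rceil,\qquad \ca Q=\ca Q_K,\\
m_0=\Big\lceil\frac{(n+M)\log|\ca Q|+L}{\beta}\Big\rceil,\quad m_1=\frac{4rM}{\beta},\quad m_2=\lceil32(2s\log|\ca Q|+3)\rceil,\quad m_3=\Big\lceil\frac{4(s+m_2)nD}{\kappa}\Big\rceil.
\end{gather*}
A \emph{measurement} of an entry is the average of $q$ pulls. Users make their measurements in parallel, and an idle user $u$ pulls any arm in $\ca A_u$. The \emph{stored} measurement $Z_e$ of an entry $e$ is taken when first requested and is reused for the rest of the call. All other measurements are fresh.

Split the entries of $\ca G$ in each column into \emph{blocks} of size $\lceil nD/M\rceil$, with at most one smaller block per column. Write $U_c$ for the set of users in block $c$. The anchors will be blocks $c_1,\dots,c_{2s}$. Let $I_v=\{i:v\in U_{c_i}\}$, and call $v$ \emph{overloaded} if $|I_v|>k$.

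\begin{algorithm}[ht]
\caption{\textsc{Halve}$(\ca G,D,\epsilon,\kappa,\delta)$. All draws are independent and uniform on $\ca G$.}\label{alg:halve}
\begin{algorithmic}[1]
\STATE Draw $m_0$ entries. Choose $g_{ua}=\ip{x'_u}{y'_a}$, with all $x'_u,y'_a\in\ca Q$, such that $|g_e-Z_e|\le2\Delta$ on every drawn entry. If this is impossible, take $g=0$. Set $\ca B=\emptyset$.
\FOR{$4L$ iterations}
\STATE Draw $m_3$ entries. Call a draw $e$ a \emph{hit} if $e\notin\ca B$ and $|g_e-Z_e|>6\Delta$. If there are fewer than $s+m_2$ hits, go to the next iteration.
\STATE Let $c_1,\dots,c_s$ be the blocks of the first $s$ hits, and let $c_{s+1},\dots,c_{2s}$ be the blocks of $s$ new draws. The next $m_2$ hits form the \emph{validation sample}.
\STATE For each user $v$ that is not overloaded and each $i\in I_v$, take a fresh measurement $Z'_{vi}$ of the entry of $v$ in $c_i$.
\STATE Draw $m_1$ \emph{probes} $(v_j,a_j)$, and take a fresh measurement $Z''_j$ of each.
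\STATE Among guesses $Y\in\ca Q^{2s}$ with $|\ca B(Y)|\le25\beta nD$, if there are any, choose one for which $\ca B(Y)$ contains the most validation draws. Set $\ca B\leftarrow\ca B\cup\ca B(Y)$.
\ENDFOR
\STATE Return $(g,\ca B)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The set $\ca B(Y)$.} A guess $Y=(y^1,\dots,y^{2s})$ proposes a feature vector for each anchor. Put $F_v=(y^i)_{i\in I_v}$ and $\Phi_c(y)=\sum_{v\in U_c}\tlev(y\mid F_v)$. For a user that is not overloaded, put
\[
\widehat x_v=\Big(\sum_{i\in I_v}y^i(y^i)^\top\Big)^+\sum_{i\in I_v}y^iZ'_{vi}.
\]
An entry $(v,a)$ of block $c$ is \emph{usable} if $v$ is not overloaded and $\lev(y\mid F_v)\le1$ for all $y\in\ca Q$ with $\Phi_c(y)\le\tau$. Let $J_c$ index the usable probes in $c$. Suppose that $(u,a)\in c$ is usable and that $\lev(\widehat x_u\mid(\widehat x_{v_j})_{j\in J_c})\le1$, with minimizing coefficients $\alpha$. Then define
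\[
h_Y(u,a)=\sum_{j\in J_c}\alpha_jZ''_j.
\]
On all other entries $h_Y$ is undefined. Finally,
\[
\ca B(Y)=\{e\in\ca G:\ h_Y(e)\text{ is undefined or }|h_Y(e)-g_e|>4\Delta\}.
\]

\noindent\textbf{Random arrivals.} Assume $T\ge N$, since otherwise every algorithm has regret at most $2\sqrt{NT}$. Pull arbitrary arms for $T_0=\lceil\sqrt{NT}\rceil$ rounds, and let $n_u$ count the arrivals of $u$. Users with $n_u<2\log(2NT)$ pull arbitrary arms throughout. Put every other user in the group $j$ for which $2^j\le n_u<2^{j+1}$. Each group runs its own copy of Algorithm~\ref{alg:main} for $S_j=\lceil14\cdot2^jT/T_0\rceil$ sweeps, and pulls arbitrary arms afterwards. A sweep lasts until every member of the group has arrived. A user who returns during a sweep repeats the same arm, and the extra reward is ignored.

\subsection{Theoretical Guarantees}

Throughout, $\epsilon,\delta\in(0,1]$ and $\kappa>0$. Call $\epsilon$ \emph{admissible} if $\epsilon\ge84\zeta\sqrt{kL}$, where $k$ and $L$ take the values used in \textsc{Halve}. Under $\mathsf{LR}$ every $\epsilon$ is admissible.

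\begin{lemma}\label{lem:halve}
Suppose $n>\kappa$ and $M/\kappa<D\le M$. Then \textsc{Halve} uses $\Ot((r^2+r^3M/\kappa)/\epsilon^2)$ sweeps in expectation, and it always returns $|\ca B|\le nD/4$. If $\epsilon$ is admissible, then with probability at least $1-\delta$, fewer than $\kappa$ entries $e\in\ca G\setminus\ca B$ have $|g_e-P_e|>\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:complete}
For arbitrary non-empty lists $\ca A_u\subseteq[M]$, \textsc{Complete} pulls only listed entries and uses $\Ot((r^2+r^3M/\kappa)/\epsilon^2)$ sweeps in expectation. If $\epsilon$ is admissible, then with probability at least $1-\delta$, all but at most $\kappa$ users satisfy $\max_{a\in\ca A_u}|\widetilde P_{ua}-P_{ua}|\le\epsilon$.
\end{lemma}

Our main result follows from these lemmas.

\begin{thm}\label{thm:main}
Under $\mathsf{LR}$, for every user distribution, ANCHOR satisfies
\[
\Reg(T)=\Ot\big(r\sqrt{NT}+r^{3/2}\sqrt{MT}\big).
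\]
The same bound holds in the sweep model, with $T=NS$.
\end{thm}

The reward matrices in Theorems 1 and 5 of \cite{Pal23} have constant rank. Theorem~\ref{thm:main} gives their common rate $\Ot(\sqrt{(M+N)T})$ for \emph{all} bounded matrices of constant rank. In particular, if $r=O(1)$ and $M\le N$, polylogarithmically many visits per user make the average regret small, even if no two users have the same best arm.

\begin{rmk}
The fit $g$ and the guess $Y$ are found by exhaustive search over finite sets of exponential size. The algorithms of \cite{Pal23,Jed24,LZ26} are computationally efficient, and ours is not.
\end{rmk}

\subsubsection{Lower Bounds}

For $r\ge2$ equal clusters, uniform arrivals, $r\le\min(M,N)$ and $T\ge10r(M+N)$, the minimax regret is $\Omega(\sqrt{r(M+N)T})$ \cite[Corollary 1]{Pal23}. Theorem~\ref{thm:main} is therefore optimal in $M$, $N$ and $T$ up to logarithms. For general matrices we can raise the power of $r$.

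\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M=N\ge2$, let $r\ge1000\log N$ be even, and let $r^{3/2}N\le T\le N^2/100$. Suppose arrivals are uniform and the noise is standard Gaussian. For every algorithm there is $P\in[-1,1]^{N\times N}$ of rank at most $r$ such that
\[
\Reg(T)\ge c\,r^{3/4}\sqrt{NT/\log N}.
\]
\end{thm}

Taking, for example, $r\approx N^{1/2}$ and $T\approx N^{1.9}$ shows that the rate of \cite{LZ26} cannot be extended to rank $r$, whatever logarithmic factors are allowed.

\section{ANCHOR ALGORITHM FOR $\mathsf{RLR}$}

When $\zeta>0$, the late phases may be inadmissible and their estimates may be wrong. They can only shrink lists that already consist of good arms, so the same algorithm applies.

\begin{thm}\label{thm:relaxed}
Under $\mathsf{RLR}$, for every user distribution and without knowledge of $\zeta$, ANCHOR satisfies
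\[
\Reg(T)=\Ot\big(r\sqrt{NT}+r^{3/2}\sqrt{MT}+r\zeta T\big).
\]
\end{thm}

This includes $r$ clusters of entrywise diameter $\zeta$: replace each row by a representative of its cluster to obtain $P^\circ$. No separation between clusters, common best arm or bound on the rank of $P$ itself is needed.

\section{CONCLUSION}

Low rank alone is enough for regret $\Ot(\mathrm{poly}(r)\sqrt{(M+N)T})$, and it is strictly harder than cluster structure. Two questions remain open. The best exponent of $r$ in such a bound lies between $3/4$ and $3/2$, and we do not know its value. We also do not know whether a polynomial-time algorithm can achieve a bound of this form.

\appendix

\paragraph{Organization:} Appendix~\ref{app:prelim} proves the lemmas of Section~\ref{sec:prelim}. Appendix~\ref{app:complete} analyses the completion procedure, Appendix~\ref{app:regret} derives the regret bounds, and Appendix~\ref{app:lower} proves the lower bound.

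\section{Missing Details in Section~\ref{sec:prelim}}\label{app:prelim}

If $X$ is a sum of independent $[0,1]$-valued variables, then $\E e^{\pm X}\le\exp((e^{\pm1}-1)\E X)$. Hence
\begin{equation}\label{eq:chernoff}
\Pr(X\ge2\E X+x)\le e^{-x},\qquad \Pr(X\le\E X/2-x)\le e^{-x}.
\end{equation}
By Jensen's inequality, the maximum of $n$ such sums, each of mean at most $m$, has expectation at most $2m+\log n$.

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $\Pi$ be the orthogonal projection onto the row space of the matrix with columns $y_0,\dots,y_s$. Then $\sum_i\Pi_{ii}\le r$, and
\[
(1-\Pi_{ii})y_i=\sum_{j\ne i}\Pi_{ij}y_j,\qquad\sum_{j\ne i}\Pi_{ij}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
If $\Pi_{ii}\le1/2$, this gives $\lev(y_i\mid(y_j)_{j\ne i})\le\Pi_{ii}/(1-\Pi_{ii})\le2\Pi_{ii}$. Thus $\tlev(y_i\mid(y_j)_{j\ne i})\le2\Pi_{ii}$ in every case. Sum over $i$ and use exchangeability.
\end{proof}

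\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $V$ be the set of such indices, assumed non-empty, and fix a witness $y$ for each $v\in V$. Identify the span of the witnesses with $\bb R^d$, where $1\le d\le r$.

We first find a volumetric spanner by determinant maximization, as in \cite{BMV23}. Choose witnesses $z_1,\dots,z_{2d-1}$, with repetition allowed, to maximize $\det\Sigma$, where $\Sigma=\sum_{j\ge1}z_jz_j^\top$. The maximum is positive. For any witness $z_0$, the Cauchy--Binet formula gives
\[
d\,(1+z_0^\top\Sigma^{-1}z_0)\det\Sigma=d\det(\Sigma+z_0z_0^\top)=\sum_{i=0}^{2d-1}\det\Big(\sum_{j\ne i}z_jz_j^\top\Big)\le2d\det\Sigma .
\]
So $z_0^\top\Sigma^{-1}z_0\le1$. With $\alpha_j=z_j^\top\Sigma^{-1}z_0$ we get $z_0=\sum_{j\ge1}\alpha_jz_j$ and $\|\alpha\|_2\le1$.

Now take $v\in V$ with witness $z_0$. We claim $\sum_{j\ge1}\tlev(z_j\mid F_v)\ge1$. This is clear if some term equals $1$. Otherwise no term is truncated, and the triangle and Cauchy--Schwarz inequalities give $1<\lev(z_0\mid F_v)\le\sum_{j\ge1}\lev(z_j\mid F_v)$. Summing the claim over $V$ yields $|V|\le\sum_{j\ge1}\Phi(z_j)\le2r\tau$.
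\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Among the columns of $P^\circ$, choose a basis of the column space with maximum volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis \cite{AK08}. After padding with zeros, $P^\circ$ factors through vectors in $[-1,1]^r$. Rounding each coordinate to the nearest multiple of $1/K$ changes an inner product by at most $r/K$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:halve} and~\ref{lem:complete}}\label{app:complete}

\subsection{Proof of Lemma~\ref{lem:halve}}

The hypotheses give $nD>M$. We will use the following facts: $L\ge7$, $nD/2<|\ca G|\le nD$, $s\le9r^2M/(\beta^2D)$, there are at most $2M$ blocks, and every block has at most $2nD/M$ entries.

\paragraph{Size and cost.} By construction, $|\ca B|\le4L\cdot25\beta nD=nD/4$. A batch of measurements takes $q$ times as many sweeps as the largest number assigned to one user. For $m$ uniform draws, that number has expectation at most $4m/n+\log n$. For the anchor measurements it is at most $k=\Ot(r^2)$. Since $n>\kappa$ and $m_2=\Ot(rs)$,
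\[
\frac{m_0+m_1}{n}=\Ot\Big(r+\frac{rM}{\kappa}\Big),\qquad\frac{m_3}{n}=\Ot\Big(1+\frac{r^3M}{\kappa}\Big).
\]
There are $4L$ iterations and $q=\Ot(\epsilon^{-2})$, which proves the bound on the sweeps.

\paragraph{The initial fit.} From now on $\epsilon$ is admissible. Put $\omega=\Delta/(6\sqrt L)$. Lemma~\ref{lem:grid} provides fixed vectors $x_u,y_a\in\ca Q$ with
\begin{equation}\label{eq:approx}
|P_{ua}-\ip{x_u}{y_a}|\le\zeta+r/K\le\omega/\sqrt k .
\end{equation}
Also $q\omega^2\ge2L$. Hence independent measurement errors $\eta_i$ and fixed coefficients $\alpha$ satisfy
\begin{equation}\label{eq:noise}
\Pr\Big(\Big|\sum_i\alpha_i\eta_i\Big|>\omega\|\alpha\|_2\Big)\le2e^{-L}.
\end{equation}

We may regard the whole table $(Z_e)_{e\in\ca G}$ as drawn in advance, independently of all draws and fresh measurements. Let $\ca E$ be the event that $|Z_e-P_e|\le\Delta$ on $\ca G$ and that at most $\beta|\ca G|$ entries have $|g_e-Z_e|>2\Delta$.

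The first condition fails with probability at most $2MNe^{-L}$. When it holds, the matrix in \eqref{eq:approx} is a feasible choice in Step 1. There are at most $|\ca Q|^{n+M}$ candidates for $g$. Given $Z$, a candidate that violates the second condition is feasible with probability at most $e^{-\beta m_0}$. Therefore $\Pr(\ca E^c)\le3MNe^{-L}$.

Condition on values of $Z$ and $g$ for which $\ca E$ holds, and let
\[
\ca H=\{e\in\ca G\setminus\ca B:\ |g_e-Z_e|>6\Delta\}.
\]
This set shrinks as $\ca B$ grows. The main step is the following.

\begin{lemma}\label{lem:step}
Condition also on all earlier iterations. If $|\ca H|\ge\kappa$ at the start of an iteration, then with probability at least $1/2$ the iteration removes at least half of $\ca H$.
\end{lemma}

\begin{proof}
The expected number of hits is at least $m_3\kappa/(nD)\ge4(s+m_2)$. By \eqref{eq:chernoff}, there are enough hits with probability at least $0.99$. Condition on which draws are hits, and suppose there are enough. The hits are then independent and uniform on $\ca H$.

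Write $y_c=y_a$ for a block $c$ in column $a$. In Steps 1--3 all objects refer to the guess $Y^*=(y_{c_1},\dots,y_{c_{2s}})$. Call a block $c$ \emph{regular} if $\Phi_c(y_c)\le\tau$.

\emph{Step 1: most entries lie in regular blocks.} Let $c_0$ be the block of an independent uniform element of $\ca H$. For each user $v$, apply Lemma~\ref{lem:loo} to the i.i.d.\ vectors $\mathbf 1[v\in U_{c_i}]\,y_{c_i}$, $0\le i\le s$. Zero vectors do not affect leverage, and the other anchors can only lower it. So
\[
\E\big[\mathbf 1[v\in U_{c_0}]\,\tlev(y_{c_0}\mid F_v)\big]\le2r/s .
\]
Sum over the $n$ users and apply Markov's inequality. The block $c_0$ is irregular with probability at most $2rn/(s\tau)\le\beta$. In other words, the expected fraction of $\ca H$ in irregular blocks is at most $\beta$. Using $c_{s+1},\dots,c_{2s}$, the same holds for $\ca G$.

\emph{Step 2: most entries receive a prediction.} We have $\sum_v|I_v|\le2s\cdot2nD/M\le\beta kn$. Thus overloaded users own at most $\beta nD$ entries. By Lemma~\ref{lem:union}, at most $2M\cdot2r\tau=\beta nD$ further entries are unusable.

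Condition on the anchors and on $Z'$. This fixes the usable entries and the vectors $\widehat x_v$. For a block $c$, map each usable $(v,a)\in c$ to $\widehat x_v$, and map all other entries of $\ca G$ to $0$. Apply Lemma~\ref{lem:loo} to the images of the probes and of one more uniform entry. The extra entry is a usable entry of $c$ without a prediction with probability at most $2r/m_1$. Summing over blocks, the expected number of usable entries without a prediction is at most $(4rM/m_1)|\ca G|\le\beta nD$.

\emph{Step 3: predictions in regular blocks are accurate.} Let $c$ be a regular block in column $a$. For usable $(v,a)\in c$, put $l_v=\lev(y_a\mid F_v)$. The definitions of regular and usable give $l_v\le1$. The minimizing coefficients $\gamma$ depend only on the anchors, and they satisfy
\[
\sum_{i\in I_v}\gamma_iy_{c_i}=y_a,\qquad\|\gamma\|_2=\sqrt{l_v},\qquad\|\gamma\|_1\le\sqrt{kl_v},\qquad\ip{\widehat x_v}{y_a}=\sum_{i\in I_v}\gamma_iZ'_{vi}.
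\]
By \eqref{eq:approx} and \eqref{eq:noise}, except with probability $2e^{-L}$, the error $\xi_v=\ip{\widehat x_v}{y_a}-P_{va}$ obeys
\begin{equation}\label{eq:xi}
|\xi_v|\le(1+\|\gamma\|_1)\,\omega/\sqrt k+\omega\sqrt{l_v}\le\omega\big(k^{-1/2}+2\sqrt{l_v}\big).
\end{equation}
Given the anchors, $|J_c|$ and $\sum_{j\in J_c}l_{v_j}$ are sums of independent $[0,1]$-valued variables. Their means are at most $m_1(2nD/M)/|\ca G|\le16r/\beta$ and $m_1\tau/|\ca G|\le2$, respectively. By \eqref{eq:chernoff}, except with probability $2e^{-L}$,
\begin{equation}\label{eq:probes}
|J_c|\le k,\qquad\sum_{j\in J_c}l_{v_j}\le2L .
\end{equation}

Suppose $h_{Y^*}$ is defined at $(u,a)\in c$, with coefficients $\alpha$. Let $\eta_j$ be the error of $Z''_j$. Since $\widehat x_u=\sum_j\alpha_j\widehat x_{v_j}$,
\[
h_{Y^*}(u,a)-P_{ua}=\xi_u-\sum_{j\in J_c}\alpha_j\xi_{v_j}+\sum_{j\in J_c}\alpha_j\eta_j .
\]
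The vector $\alpha$ is determined before the probes are measured, and $\|\alpha\|_2\le1$. So the last sum is at most $\omega$ in absolute value, except with probability $2e^{-L}$. For the middle sum we use Cauchy--Schwarz with \eqref{eq:xi} and \eqref{eq:probes}, which needs no independence. Together these give
\begin{equation}\label{eq:accurate}
|h_{Y^*}(u,a)-P_{ua}|\le3\omega+\omega(1+2\sqrt{2L})+\omega\le6\sqrt L\,\omega=\Delta .
\end{equation}
By a union bound, with probability at least $1-6MNe^{-L}\ge0.99$, inequality \eqref{eq:accurate} holds for every prediction in every regular block.

\emph{Step 4: $\ca B(Y^*)$ is small and covers most of $\ca H$.} By Steps 1 and 2 and Markov's inequality, with probability at least $0.9-4\beta\ge0.89$ both of the following hold. At most $20\beta nD$ entries lie in irregular blocks or are usable without a prediction. At most a quarter of $\ca H$ lies in irregular blocks. Assume these, together with the event of Step 3.

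Every prediction in a regular block is then within $2\Delta$ of $Z_e$. If it also happens that $|g_e-Z_e|\le2\Delta$, then $e\notin\ca B(Y^*)$. Counting the unusable entries and using $\ca E$, we get $|\ca B(Y^*)|\le(20+2+1)\beta nD$. So $Y^*$ meets the size constraint of the algorithm.

If $e\in\ca H$ lies in a regular block, then either it has no prediction or $|h_{Y^*}(e)-g_e|>6\Delta-2\Delta$. Hence $\ca B(Y^*)$ contains at least three quarters of $\ca H$.

\emph{Step 5: validation.} The family $(\ca B(Y))_{Y\in\ca Q^{2s}}$ is independent of the validation sample. Apply Hoeffding's inequality to each member. Except with probability $2|\ca Q|^{2s}e^{-m_2/32}\le0.1$, the fractions of $\ca H$ and of the validation sample covered by $\ca B(Y)$ differ by at most $1/8$ for all $Y$. The chosen set then covers a fraction at least $3/4-2/8=1/2$ of $\ca H$.

The failure probabilities total at most $0.01+0.01+0.11+0.1<1/2$.
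\end{proof}

By Lemma~\ref{lem:step}, each iteration multiplies the expectation of $|\ca H|\,\mathbf 1[|\ca H|\ge\kappa]$ by at most $3/4$. This quantity is an integer and starts at most $MN$. So after $4L$ iterations, $\Pr(|\ca H|\ge\kappa)\le(3/4)^{4L}MN\le MNe^{-L}$. On $\ca E$, every entry outside $\ca B\cup\ca H$ has $|g_e-P_e|\le7\Delta=\epsilon$. The total failure probability is at most $4MNe^{-L}\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:complete}}

Every user has at most $D$ pending entries at all times, and each call of \textsc{Halve} meets the hypotheses of Lemma~\ref{lem:halve}. Since $|\ca B|\le nD/4$, fewer than $n/2$ users still have more than $D/2$ pending entries after a call. There are thus at most $1+\log_2N$ calls for each of at most $1+\log_2M$ values of $D$. The last step treats at most $\max(1,M/\kappa')$ entries per user. This proves the bound on the sweeps.

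There are at most $W-1$ calls. Given the past, each call fails with probability at most $\delta'$. The same bound holds for the event that some average in the last step errs by more than $\epsilon$. Suppose none of these failures occurs. Each call then gives an inaccurate estimate to at most $\kappa'$ users, and at most $\kappa'$ users are abandoned for each value of $D$. In total at most $W\kappa'=\kappa$ users are affected. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:relaxed}}\label{app:regret}

We work under $\mathsf{RLR}$. Theorem~\ref{thm:main} is the case $\zeta=0$.

\subsection{The sweep model}

For the analysis, let all phases run to completion, but count regret only in the first $S$ sweeps. There are at most $\log_2S$ phases, since $R/(NS)\ge S^{-1/2}$. The parameters $k$ and $L$ are the same in all phases. The admissible phases therefore form an initial segment $1,\dots,\ell_0$, possibly empty, and
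\begin{equation}\label{eq:last}
\epsilon_{\ell_0+1}\le\max\big(R/(NS),\,84\zeta\sqrt{kL}\big)\le R/(NS)+\Ot(r\zeta).
\end{equation}

Say that a user \emph{fails} in phase $\ell$ if one of its listed entries is estimated with error above $\epsilon_\ell$. By Lemma~\ref{lem:complete}, except with probability $\ell_0/(NS)$, at most $\kappa_\ell$ users fail in each phase $\ell\le\ell_0$. The exceptional event contributes at most $2\ell_0$ to the regret.

Suppose a user has not failed before phase $\ell$. By induction its list still contains an optimal arm. The elimination rule then shows that every listed arm has gap at most $4\epsilon_{\ell-1}=8\epsilon_\ell$. This bound is trivial for $\ell=1$. It continues to hold in all later sweeps, because the lists are non-empty and nested.

Let $S^{(\ell)}$ be the length of phase $\ell$. We separate the pulls in phases $\ell\le\ell_0$ by users who have not failed earlier, the pulls that follow a first failure in such a phase, and all remaining pulls. The regret is at most
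\[
\sum_{\ell\le\ell_0}8\epsilon_\ell N\,\E S^{(\ell)}+\sum_{\ell\le\ell_0}8\epsilon_\ell\kappa_\ell S+8\epsilon_{\ell_0+1}NS+2\ell_0 .
\]
Here $\epsilon_\ell\kappa_\ell S=R$. By Lemma~\ref{lem:complete} and $\epsilon_\ell\ge R/(NS)$,
\[
\epsilon_\ell N\,\E S^{(\ell)}=\Ot\Big(\frac{r^2N}{\epsilon_\ell}+\frac{r^3MN}{\epsilon_\ell\kappa_\ell}\Big)=\Ot\Big(\frac{(r^2N+r^3M)NS}{R}\Big)=\Ot(R).
\]
With \eqref{eq:last}, the regret in the sweep model is
\begin{equation}\label{eq:sweep}
\Ot\Big(\sqrt{(r^2N+r^3M)NS}+r\zeta NS\Big).
\end{equation}

\subsection{Random arrivals}

Let $\lambda=\log(2NT)$. By \eqref{eq:chernoff}, with probability at least $1-1/T$ all users satisfy
\[
T_0p_u/2-\lambda\le n_u\le2T_0p_u+\lambda .
\]
The complement costs at most $2$, so we condition on counts that satisfy these bounds. A user outside all groups has $p_u\le6\lambda/T_0$. Such users and the first $T_0$ rounds together cost $O(\lambda\sqrt{NT})$.

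Consider a non-empty group $j$ with $N_j$ users, and put $\theta_j=2^j/T_0$. Its users satisfy $\theta_j/4\le p_u\le6\theta_j$. Moreover $N_j\theta_j\le1$ and $\theta_jT\ge2^j\ge\max(1,\lambda)$. In particular $N_jS_j\le15T$.

The number of sweeps begun is at most one more than the number of arrivals of any fixed member. By \eqref{eq:chernoff}, it is at most $1+12\theta_jT+\lambda\le S_j$, except with probability $e^{-\lambda}$. Summed over the groups, these exceptions cost at most $1$.

Extend the arrival sequence until all $S_j$ sweeps are complete. This can only add regret. The expected duration of a sweep is at most
\[
\sum_{t\ge0}\min\big(1,Ne^{-\theta_jt/4}\big)\le1+4(1+\log N)/\theta_j .
\]
By Wald's identity, each member arrives at most $25(1+\log N)$ times per sweep in expectation. The arms chosen by the group's copy of Algorithm~\ref{alg:main} are independent of these arrival counts. So the regret of the group is at most $25(1+\log N)$ times \eqref{eq:sweep}, evaluated at $(N_j,S_j)$. Now use $N_j\le N$ and $N_jS_j\le15T$, and sum over the at most $1+\log_2T$ groups. \qed

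\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof Overview}

We give each user one good arm by correlating their feature vectors. We then compare this instance with a reference model in which all other entries are independent, so that good arms can be found only by chance. The work lies in showing that an adaptive learner accumulates little divergence between the two models.

Notation in this appendix is local. We use the Donsker--Varadhan inequality $\E_{\bb P}f\le\KL(\bb P\|\bb P')+\log\E_{\bb P'}e^f$. For densities $p,p',q$, the choice $f=\log(p'/q)$ gives
\begin{equation}\label{eq:triangle}
\KL(p\|q)\le2\KL(p\|p')+\log\int (p')^2/q .
\end{equation}

\subsection{Detailed Proof}

The hypotheses imply $N\ge100r^{3/2}>10^6$ and $T/N\ge1000\log N$. By \eqref{eq:chernoff}, with probability at least $1/2$ every user arrives between $T/(4N)$ and $3T/N$ times. Fix such an arrival sequence, and fix the internal randomness of the algorithm. It suffices to bound the regret on average over the following prior, which depends on neither. Set
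\[
\lambda=\log N,\qquad b=10^{-4}\sqrt r/\lambda,\qquad\theta^2=bN/T,\qquad\epsilon=\theta\sqrt r\le1 .
\]

\paragraph{The instance.} Let $A$ be the $r\times r$ block-diagonal matrix whose blocks are planar rotations by $45$ degrees. For a unit vector $z$, we have $\ip{Az}{z}=1/\sqrt2$ and $\ip{Az}{A^\top z}=0$. Draw independent uniform unit vectors $z_1,\dots,z_N\in\bb R^r$ and a uniform permutation $\pi$ of $[N]$. Put
\[
P_{ua}=\epsilon\ip{Az_{\pi(u)}}{z_a}.
\]
This matrix has rank at most $r$ and entries in $[-1,1]$. Each \emph{planted} entry $(u,\pi(u))$ equals $\epsilon/\sqrt2$. Let
\[
\mu=\max\{|\ip{A^mz_j}{z_l}|:\ j\ne l,\ m\in\{0,1,2\}\}.
\]
For a uniform unit vector $z$ and a fixed unit vector $y$, the spherical cap bound is $\Pr(|\ip zy|\ge x)\le2e^{-rx^2/2}$. Hence
\begin{equation}\label{eq:mu}
\Pr(\mu^2>40\lambda/r)\le6N^{-18},\qquad\E\mu^2\le41\lambda/r .
\end{equation}

Let $\bb P$ be the joint law of $\pi$ and the transcript. Let $\bb Q$ be their law when the planted entries still equal $\epsilon/\sqrt2$ but all other entries are independent $\ca N(0,\theta^2)$.

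\begin{lemma}\label{lem:kl}
$\KL(\bb P\|\bb Q)\le N/10$.
\end{lemma}

\begin{proof}
It suffices to prove the bound for each fixed $\pi$. Relabel the users so that $\pi$ is the identity.

Fix an index $i$, and write $z_{-i}=(z_j)_{j\ne i}$. Call the entries $(i,j)$ and $(j,i)$ with $j\ne i$ \emph{incident}. Put $\phi_{(i,j)}=A^\top z_j$ and $\phi_{(j,i)}=Az_j$. An incident entry $e$ has mean $\theta\ip{\sqrt r\,z_i}{\phi_e}$. The $\phi_e$ are unit vectors determined by $z_{-i}$, and $\mu_i:=\max_{e\ne f}|\ip{\phi_e}{\phi_f}|$ satisfies $0<\mu_i\le\mu$ almost surely. Let $n_i$ be the total number of incident pulls, and let $\Lambda_i=\theta^2\E[\mu^2n_i]$. Since $\sum_in_i\le2T$, \eqref{eq:mu} gives
\begin{equation}\label{eq:Lambda}
\sum_i\Lambda_i\le82Nb\lambda/r .
\end{equation}

\emph{Step 1: a Gaussian surrogate.} Given $z_{-i}$, let $\bb P'$ be the model in which each incident entry has mean $\theta\ip x{\phi_e}$ with $x\sim\ca N(0,I_r)$, and all other entries are unchanged. Write $x=\rho z_i$, where $\rho$ is independent of the $z_j$ and $\rho^2$ is chi-squared with $r$ degrees of freedom. Then $\E(\rho-\sqrt r)^2\le\E(\rho^2-r)^2/r=2$.

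Given $(z_i,\rho)$, an incident pull contributes at most $\theta^2(\rho-\sqrt r)^2\mu^2/2$ to the divergence between the two models, and other pulls contribute nothing. Under $\bb P$, the variable $\rho$ is independent of the features and the transcript. By data processing, the laws of the transcript satisfy
\begin{equation}\label{eq:surrogate}
\E\,\KL\big(\bb P(\cdot\mid z_{-i})\,\|\,\bb P'(\cdot\mid z_{-i})\big)\le\Lambda_i .
\end{equation}

\emph{Step 2: posterior variances.} Fix $z_{-i}$ and an entry $e=(i,j)$ with $j\ne i$. Before round $t$, let $m_t$ and $v_t$ be the posterior mean and variance of $P_e/\theta$ under $\bb P'$. Let $m_t^0$ and $v_t^0$ be the same quantities under $\bb Q$. Both models are linear and Gaussian, so these are given by the usual fixed-design formulas, even though the design is adaptive. If $w_t$ is $\theta^2$ times the number of earlier pulls of $e$, then
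\[
v_t^0=\frac1{1+w_t},\qquad v_t=\frac{c_t}{1+w_tc_t}.
\]
Here $c_t$ is the variance computed from the other incident pulls alone, and it is non-increasing in $t$. We have $c_t=1-\psi^\top\Sigma^{-1}\psi$, where $\Sigma\succeq I$ is the fixed-design covariance of those pulls and $\psi$ has one coordinate $\theta\ip{\phi_e}{\phi_f}$ for each pull of an incident entry $f\ne e$. Put $V_n=\min(1,n\theta^2\mu_i^2)$. After at most $n$ incident pulls,
\begin{equation}\label{eq:var}
0\le1-c_t\le V_n,\qquad0\le v_t^0-v_t\le\frac{V_n}{1+w_t}.
\end{equation}

\emph{Step 3: posterior means.} Let $d_t=m_t-m_t^0$. It starts at $0$ and changes only at incident pulls. Consider its evolution under $\bb P'$.

A pull of an incident entry other than $e$ adds a conditionally centred Gaussian of variance $v_t-v_{t+1}\le c_t-c_{t+1}$. Over the first $n$ incident pulls, these variances sum to at most $V_n$.

A pull of $e$ with reward $R_t$ gives
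\[
d_{t+1}=(1-\theta^2v^0_{t+1})\,d_t+\theta(v_{t+1}-v^0_{t+1})(R_t-\theta m_t).
\]
The factor multiplying $d_t$ lies in $[0,1]$. The variable $R_t-\theta m_t$ is a conditionally centred Gaussian of variance at most $2$. By \eqref{eq:var}, the variances added at these steps sum to at most $2V_n^2\sum_{l\ge1}\theta^2/(1+l\theta^2)^2\le2V_n$.

For $\chi\in[0,1]$, $\xi\sim\ca N(0,\sigma^2)$ and real $s,d$, we have $\E\cosh(s(\chi d+\xi))\le e^{s^2\sigma^2/2}\cosh(sd)$. Let $d_{(n)}$ be the value of $d_t$ after the $n$th incident pull, or its final value if there are fewer such pulls. The resulting supermartingale gives $\E_{\bb P'}\cosh(sd_{(n)})\le e^{3s^2V_n/2}$. Averaging over $s\sim\ca N(0,1/(6V_n))$ yields $\E_{\bb P'}\exp(d_{(n)}^2/(12V_n))\le\sqrt2$.

Let $\Xi$ be the maximum of $d_{(n)}^2/(12V_n)$ over $n\in[T]$ and all entries $e=(i,j)$ with $j\ne i$. Then $\E_{\bb P'}e^\Xi\le\sqrt2NT\le N^3$. Apply Donsker--Varadhan to $(\Xi-10\lambda)_+$ and use \eqref{eq:surrogate}. Under the true model $\bb P$ we obtain
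\[
\E(\Xi-10\lambda)_+\le\Lambda_i+N^{-7}.
\]
For every $t$ and $e$ we have $d_t^2\le12V_{n_i}\Xi\le120\lambda V_{n_i}+12(\Xi-10\lambda)_+$. Also $(v_t^0-v_t)^2\le V_{n_i}$ and $\E V_{n_i}\le\Lambda_i$. Hence
\begin{equation}\label{eq:close}
\E\max_{t,e}\big[d_t^2+(v_t^0-v_t)^2\big]\le133\lambda\Lambda_i+12N^{-7}.
\end{equation}

\emph{Step 4: the chain rule.} Expand $\KL(\bb P\|\bb Q)$ over the rounds. Pulls of planted entries contribute nothing. Consider a round in which user $i$ pulls another entry $e$. Let $p_t$ and $p'_t$ be the laws of the reward given the past and $z_{-i}$, under $\bb P$ and $\bb P'$. Let $q_t$ be its law given the past under $\bb Q$. By convexity, the round contributes at most $\E\,\KL(p_t\|q_t)$.

For Gaussians $p'=\ca N(a,s)$ and $q=\ca N(a',s')$ with variances $1\le s\le s'$, direct integration gives
\[
\log\int\frac{(p')^2}q=\frac{(a-a')^2}{2s'-s}+\frac12\log\Big(1+\frac{(s'-s)^2}{s(2s'-s)}\Big)\le(a-a')^2+(s'-s)^2 .
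\]
We have $p'_t=\ca N(\theta m_t,1+\theta^2v_t)$ and $q_t=\ca N(\theta m_t^0,1+\theta^2v_t^0)$. So \eqref{eq:triangle} and $\theta\le1$ give
\[
\KL(p_t\|q_t)\le2\KL(p_t\|p'_t)+\theta^2\big[d_t^2+(v_t^0-v_t)^2\big].
\]
Sum over the at most $3T/N$ rounds of user $i$ and take expectations. The first terms total at most $2\Lambda_i$, by the chain rule and \eqref{eq:surrogate}. The second terms are bounded by \eqref{eq:close}. Summing over $i$, and using \eqref{eq:Lambda} and $b\lambda=10^{-4}\sqrt r$,
\[
\KL(\bb P\|\bb Q)\le(2+399b\lambda)\,\frac{82Nb\lambda}{r}+36bN^{-6}\le\frac N{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a round a \emph{discovery} if its user pulls its planted arm for the first time. Let $h=\lceil N/2\rceil$, and let $\ca D$ be the event that there are at least $h$ discoveries.

Generate $\bb Q$ by drawing a full Gaussian table and the noise, independently of $\pi$, and then overwriting the planted entries. Fix the table and the noise. The times of the first $h$ discoveries determine the run up to the last of them, because a pull is planted exactly when it occurs at a listed time or repeats the entry of an earlier listed time. These times therefore determine $h$ values of $\pi$. Consequently
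\[
\bb Q(\ca D)\le\binom Th\frac{(N-h)!}{N!}\le\Big(\frac{2eT}N\Big)^h\Big(\frac2N\Big)^h\le\Big(\frac{4e}{100}\Big)^h\le e^{-N}.
\]
Apply Donsker--Varadhan with $f=N\,\mathbf 1_{\ca D}$. By Lemma~\ref{lem:kl}, $\bb P(\ca D)\le(N/10+\log2)/N\le1/5$.

By \eqref{eq:mu} and $r\ge1000\lambda$, with probability at least $3/4$ the event $\ca D$ fails and $\mu\le1/5$. In that case at least $N/2$ users never pull their planted arm. Each of them arrives at least $T/(4N)$ times and loses at least $\epsilon(1/\sqrt2-1/5)\ge\epsilon/2$ per arrival. The regret is then at least $\epsilon T/16$, where
\[
\epsilon T=10^{-2}\,r^{3/4}\sqrt{NT/\log N}.
\]
Averaging over arrival sequences and the algorithm's randomness, the expected regret under the prior is at least $3\epsilon T/128$. Some matrix in the support of the prior has at least this expected regret.
\end{proof}

\end{document}
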